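# Loss surfaces have Betti numbers polynomial in the sample size at nearly all levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a training problem can be measured by the sum of the Betti numbers of the sublevel sets of the empirical risk. For a fixed sigmoidal network with $n$ parameters and $m$ samples, the known bound is $2^{O(m^2)}$. We prove that, for every dataset, this sum is at most $m^{3n}\,\mathrm{polylog}(m/\varepsilon)$ at all but a fraction $\varepsilon$ of the levels. Neither the weights nor the data need to be bounded. A similar bound holds for every continuous loss definable in an o-minimal structure, and in that generality exceptional levels are unavoidable. Conversely, every tanh architecture satisfying a mild width condition has datasets with $\Omega(m^{n-1})$ basins. The growth is therefore $m^{\Theta(n)}$ at every depth. We also show that $\ell_2$ regularization does change the topology: on bounded data, a fixed penalty gives a bound independent of $m$.

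## 1 Introduction

The sublevel sets $S_c=\{\theta:\mathcal L(\theta)\le c\}$ of an empirical risk record its basins and the ways in which they merge. Bucarelli, D'Inverno, Bianchini, Scarselli and Silvestri [1] proposed the sum $B(S_c)$ of their Betti numbers as a measure of the complexity of training. For a fixed network with Pfaffian activations they proved that $B(S_c)\le 2^{O(m^2)}$, where $m$ is the number of samples. They noted that this bound is not expected to be tight, that they had no lower bound, and that their analysis cannot distinguish regularized from unregularized losses.

The exponent $m^2$ comes from Khovanskii's theorem, because each sample lengthens the Pfaffian chain. The same theorem gives polynomial bounds for sets defined by $m$ *separate* conditions, one per sample. The difficulty with an empirical risk is that the $m$ terms are *added*.

This paper addresses two questions.

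1. *Does the exponential dependence on the sample size belong to the loss surface or to the method of proof?*
2. *Does $\ell_2$ regularization affect the topological complexity of the loss?*

### Our contribution

We fix an architecture with $n$ parameters and let the dataset be arbitrary.

- We prove that $B(S_c)\le m^{3n}\,\mathrm{polylog}(m/\varepsilon)$ outside a fraction $\varepsilon$ of the levels. The bound stays polynomial for $\varepsilon=2^{-m}$. At *every* level, only polynomially many independent homology classes survive an exponentially small increase of the level.
- The result extends to all continuous definable losses, with $(m/\varepsilon)^{o(1)}$ in place of the polylogarithm. In this class the Betti numbers at a single level can grow arbitrarily fast with $m$.
- For tanh architectures of any depth, we construct datasets with $\Omega(m^{n-1})$ components throughout an interval of levels of length $1/m$.
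- For the square loss, label noise of size $2^{-m}$ gives a polynomial bound in expectation at all levels simultaneously.
- On bounded data, a polynomially small weight decay lowers the exponent $3n$ to $n$, which is optimal up to one. A fixed weight decay removes the dependence on $m$.

Section 2 reviews earlier work and Section 3 fixes the notation. The results are stated in Section 4, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Related Work

Pfaffian methods have been used to bound the VC dimension of sigmoidal networks [2], the Betti numbers of their decision regions [3], and the number of critical points of their square loss [4]. The bound in [4], like that in [1], is exponential in $m^2$. The polynomial bounds of Karpinski and Macintyre [2] and Basu [5] concern Boolean combinations of conditions and do not apply to sums. Lezeau and Lotz [6] avoid Khovanskii's factor for sums of sigmoids whose weights lie in a fixed lattice box, where a substitution makes the problem algebraic. For a loss surface, this would require one hidden layer and lattice inputs. To our knowledge, no polynomial bound in $m$ has been published for deep sigmoidal networks on arbitrary data, even on average over the level.

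Auer, Herbster and Warmuth [7] showed that a single neuron with $n$ weights can have $\lfloor m/n\rfloor^n$ local minima. Our lower bound also builds a grid of basins, but needs almost all the parameters of a deep network to act independently. We obtain this from Ax's theorem [8]. The statement we need is related to the identifiability results of [9, 10].

Other descriptions of loss surfaces concern different regimes. Connectedness results such as [11] need a width comparable to $m$, and Kac–Rice computations such as [12] assume random inputs. Barcodes of loss functions were studied experimentally in [13].

Several ideas in our upper bound come from earlier work.

- Controlling robust topology by algebraic approximation goes back to Yomdin [14], and was developed for barcodes by Buhovsky et al. [15]. Those results require bounds on derivatives, which are unavailable here.
- The subdivision in Lemma A.2 follows Binyamini, Novikov and Zak [16], and the pieces are glued with Newman's theorem [17]. Definable sets are approximated cell by cell with ReLU networks in [18].
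- Expected zero counts for random sums were studied in [19]. Our averaged count depends subpolynomially on the size of the perturbation, and this is what yields a theorem about every fixed dataset.
- Proposition 4.4 adapts the construction of Gwoździewicz, Kurdyka and Parusiński [20]; see also [21].

## 3 Preliminaries

**Feedforward neural networks —** A network with $L\ge2$ layers and widths $n_0,\dots,n_{L-1},n_L=1$ computes
$$h^0=x,\qquad p^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(p^l).$$
Its output $f_\theta(x)$ is $p^L$ or $\sigma(p^L)$. The vector $\theta\in\mathbb R^n$ collects all weights and biases.

**Loss functions —** Let $\ell(\theta,z)\ge0$ be the loss on one sample $z$. For a dataset $z_1,\dots,z_m$ with $m\ge2$, put
$$\mathcal L(\theta)=\frac1m\sum_{j=1}^m\ell(\theta,z_j),\qquad S_c=\{\theta\in\mathbb R^n:\mathcal L(\theta)\le c\}.$$
The main examples have $z=(x,y)$. They are the mean squared error (MSE), with $\ell=(f_\theta(x)-y)^2$, and the binary cross-entropy (BCE) of a logistic output with $y\in[0,1]$. A regularizer can be included in $\ell$, with its coefficient treated as a coordinate of $z$.

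**Pfaffian and definable functions —** A Pfaffian chain on $\mathbb R^n$ is a sequence of analytic functions $f_1,\dots,f_s$ such that each partial derivative of $f_i$ is a polynomial in $\theta,f_1,\dots,f_i$. A Pfaffian function is a polynomial in $\theta$ and the members of a chain. Its format records $s$ and the degrees of these polynomials.

An expansion of the real field is o-minimal if its definable subsets of $\mathbb R$ are finite unions of points and intervals [22]. The Pfaffian functions generate such a structure [23]. We work in either of two settings.

- **(P)** Each $\ell(\cdot,z)$ is Pfaffian on $\mathbb R^n$, with format bounded independently of $z$.
- **(O)** The function $\ell:\mathbb R^n\times\mathbb R^q\to[0,\infty)$ is continuous and definable in an o-minimal structure.

Setting (P) contains the MSE and BCE losses of networks with Pfaffian activations, with or without $\ell_2$ regularization and skip connections [1]. Setting (O) also contains networks built from ReLU, max pooling and the other usual continuous layers; see [24].

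A nondecreasing function $\Lambda:[2,\infty)\to[1,\infty)$ is called **slow** if
$$\Lambda(t)\le C(\log t)^C\ \text{ for some }C\quad\text{in (P)},\qquad \Lambda(t)=O_\eta(t^\eta)\ \text{ for every }\eta>0\quad\text{in (O)}.$$

**Betti numbers and barcodes —** Fix a coefficient field. Write $b_i(S)=\dim H_i(S)$ and $B(S)=\sum_i b_i(S)$. Let $\mathbb B_R$ be the closed ball of radius $R$ centered at the origin. We use three standard facts about continuous definable functions $F,G$ on $\mathbb B_R$.

- **(B1)** $F$ has a finite barcode, which is a multiset of intervals $[a,b)$ called bars. For $c\le c'$, the rank of $H_*(\{F\le c\})\to H_*(\{F\le c'\})$ is the number of bars containing $[c,c']$.
- **(B2)** If $\|F-G\|_\infty\le\delta/2$, the bars of $F$ longer than $\delta$ inject into the bars of $G$, and their endpoints move by at most $\delta/2$ [25].
- **(B3)** Let $G$ be $C^3$. Its *critical points* are those in the interior together with those of $G|_{\partial\mathbb B_R}$. Call $G$ *Morse* if they are all nondegenerate and $\nabla G\ne0$ on $\partial\mathbb B_R$. In that case the number of bars starting at a level is at most the number of critical points at that level.

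## 4 Main Results

The first theorem holds on the whole parameter space and makes no assumption on the data.

**Theorem 4.1 (Upper bound).** *Let $\ell$ satisfy (P) or (O). There is a slow function $\Lambda$, depending only on $\ell$, such that the following hold for every dataset of size $m$, every $T>0$ and all $\delta,\varepsilon\in(0,1/2]$.*

1. *For every $c\in[0,T]$,*
$$\operatorname{rank}\big(H_*(S_c)\to H_*(S_{c+\delta T})\big)\le m^{3n}\Lambda(m/\delta).$$
2. *For all $c\in[0,T]$ outside a set of measure at most $\varepsilon T$,*
$$B(S_c)\le m^{3n}\Lambda(m/\varepsilon).$$

In degree zero, part 1 bounds the number of basins at level $c$ that remain separate at level $c+\delta T$.

**Corollary 4.2.** *In both settings, for all $1\le p<\infty$ and $\eta>0$,*
$$\Big(\frac1T\int_0^TB(S_c)^p\,dc\Big)^{1/p}\le C_{\ell,p,\eta}\,m^{3n+\eta}.$$
*In setting (P), $B(S_c)\le m^{C_\ell}$ outside a fraction $2^{-m}$ of the levels in $[0,T]$.*

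Thus, for a sigmoidal network, any superpolynomial complexity is confined to an exponentially small set of levels. The next theorem shows that the exponent must be proportional to $n$.

**Theorem 4.3 (Lower bound).** *Fix a network with tanh hidden and output units, with $n_0,\dots,n_{L-2}\ge2$ and $n_{L-1}\ge3$, and use the MSE loss. For every sufficiently large $m$ there is a dataset of size $m$, with labels $\pm1$ and inputs in a fixed bounded set, such that*
$$b_0(S_c)\ge\Big\lfloor\frac m{2n-2}\Big\rfloor^{n-1}$$
*for all $c$ in a subinterval of $[0,2]$ of length $1/m$. The same holds after adding $\lambda\|\theta\|^2$ to the loss, for any $0\le\lambda\le m^{-10}$.*

With $T=2$ and $\varepsilon=m^{-2}$, the exceptional set in Theorem 4.1 cannot cover this interval. Hence, after any polynomially small set of levels of measure $o(1/m)$ is discarded, the worst-case complexity lies between $\Omega(m^{n-1})$ and $m^{3n}\,\mathrm{polylog}\,m$. Up to a constant factor, the exponent depends on the number of parameters and not on how they are arranged in layers.

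In setting (O), the exceptional levels cannot be removed.

**Proposition 4.4.** *Let $(A_m)$ be any sequence of positive integers. There is a bounded, continuous, nondecreasing activation $\sigma$, definable in the o-minimal structure $\mathbb R_{\rm an}$, with the following property. For infinitely many $m$, the MSE loss of the one-parameter model $\sigma(\theta+x)$ has $b_0(S_c)\ge A_m$ for some dataset of size $m$ and some $c$.*

A very small amount of label noise does remove them.

**Theorem 4.5 (All levels).** *Consider the unregularized MSE loss. Assume that $f_\theta(x)$ is Pfaffian in $\theta$ with bounded format (setting (P)), or definable and $C^3$ in $\theta$ (setting (O)). Take any dataset and add to each label an independent uniform variable in $[0,\rho]$, where $0<\rho\le1/2$. There is a slow function $\Lambda$, depending only on the model, such that for $T\ge1$*
$$\mathbb E\Big[\sup_{c\le T}B(S_c)\Big]\le m^{3n}\Lambda(mT/\rho).$$

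### 4.1 Regularization terms and residual connections

**Theorem 4.6 (Weight decay).** *Fix a tanh or logistic network with the MSE or BCE loss. Let $A\ge2$, let all samples have norm at most $A$, and let $1/A\le\lambda\le1$. Let $S_c$ denote the sublevel sets of $\mathcal L+\lambda\|\theta\|^2$. For $0<\varepsilon\le1/2$, each of the following bounds holds for all $c\in[0,A]$ outside a set of measure at most $\varepsilon$.*

1. *$B(S_c)\le C\,m^n\log^C(mA/\varepsilon)$, where $C$ depends only on the architecture.*
2. *$B(S_c)\le C_A\log^n(1/\varepsilon)$, where $C_A$ depends only on the architecture and on $A$.*

For $\lambda=m^{-10}$, part 1 and Theorem 4.3 place the exponent of $m$ between $n-1$ and $n$.

Part 2 follows from classical polynomial approximation, and together with Theorem 4.3 it answers our second question. On bounded data, $\int_0^2B(S_c)\,dc$ can be $\Omega(m^{n-2})$ without regularization, while it is $O(1)$ for any fixed $\lambda\in(0,1]$.

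**Remark 4.7.** Skip connections preserve (P) and (O), as well as the derivative estimates used for Theorem 4.6. All our upper bounds therefore hold for residual networks with the same exponents. The lower bound is proved only for plain networks.

## 5 Conclusions

For a fixed architecture and any dataset, the Betti numbers of the sublevel sets are polynomial in the sample size at nearly all levels. The worst-case degree of this polynomial is proportional to the number of parameters, and a fixed weight decay removes the growth on bounded data.

Three questions remain open. First, we do not know whether exceptional levels occur for Pfaffian losses. For the model $e^{\theta\cdot x}$ with large labels, the rescaled risk approximates an arbitrary exponential sum with $m$ terms, so this question is tied to polynomial fewnomial bounds in fixed dimension. Second, without regularization there is a gap between the exponents $n-1$ and $3n$. Third, we have not estimated how the constants depend on the architecture, so our results do not improve the dependence on width and depth for fixed $m$.

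## A Appendix

The upper bound is proved in three steps. We approximate each summand by a rational function of low degree outside a set of small measure. We deduce a Bézout theorem for sums, averaged over a tiny cube of right-hand sides. We then apply it to the critical points of a perturbed loss, and return to the original loss by (B2).

### A.1 Uniform classes

In setting (O), a class of sets is **uniform** if it is contained in finitely many definable families.

In setting (P), we use the structure generated by Pfaffian functions restricted to bounded boxes. Its definable sets carry a format and a degree with the following properties ([26]; [16, §2 and Theorem 3]). The input sets have format at most $\mathcal F$ and degree at most $d$, and all bounds may depend on $\mathcal F$.

- A fixed first-order formula produces a set of bounded format and degree $\mathrm{poly}(d)$. Unions preserve the format and add the degrees.
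- Boundedly many sets admit a compatible cylindrical decomposition into $\mathrm{poly}(d)$ cells, each of bounded format and degree $\mathrm{poly}(d)$.
- A partial derivative of order $r$, defined on the interior of the $C^r$ locus, has format bounded independently of $r$ and degree $\mathrm{poly}(d,r)$.

In this setting a class is **uniform** if its formats and degrees are bounded.

A class of maps is uniform if the class of their graphs is. In both settings, the restrictions of the functions $\ell(\cdot,z)$ to cubes form a uniform class. In (P) this holds because format and degree depend neither on the coefficients nor on the size of the cube, as in [16, proof of Corollary 1].

A fixed first-order formula with arbitrary real parameters, applied to boundedly many members of uniform classes, produces a uniform class. Members of a uniform class decompose into boundedly many cells, which again form a uniform class. We also use that definable functions on $\mathbb R^k$ are $C^r$ outside a closed set of dimension less than $k$, and that definable maps do not raise dimension [22].

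From now on, $\Lambda$ denotes a slow function that may change from line to line. Like the implied constants, it depends only on the uniform classes involved. Slow functions are closed under products and under substitutions $t\mapsto Ct^a$. We write $\mathbb I=[-1,1]$. The degree of a rational function is the larger of the degrees of its numerator and denominator.

### A.2 Rational approximation in measure

Newman's theorem [17] gives, for $d\ge5$, a rational function $N_d$ of degree $O(d)$ with $\big||w|-N_d(w)\big|\le3e^{-\sqrt d}$ on $\mathbb I$.

**Lemma A.1.** *Let $P$ be a univariate polynomial of degree less than $r$ whose coefficients have absolute sum at most $A$, where $A\ge1$. For $0<\tau\le1/2$ there is a rational function $\hat P$ of degree $O(r+\log^2(A/\tau))$ such that*
$$|\hat P(u)-P(u)\mathbf 1_{[0,1]}(u)|\le\tau\qquad\text{whenever }u\in\mathbb R,\ \operatorname{dist}(u,\{0,1\})\ge\tau .$$

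*Proof.* Put $s=\tau/(2A)$ and $P_1=P/(1+su^{2r})$. Then $|P_1-P|\le\tau/2$ on $[0,1]$, and $|P_1|\le A/s$ on $\mathbb R$.

The function $w=u(1-u)/(2+2u^2)$ takes values in $\mathbb I$ and is positive exactly on $(0,1)$. At the points in question, $|w|\ge\tau/20$. Set
$$\hat P=\tfrac12P_1\cdot\big(1+N_d(w)/w\big).$$
The error is at most $\tau/2+30Ae^{-\sqrt d}/(s\tau)$. This is at most $\tau$ for a suitable $d=O(\log^2(A/\tau))$. ∎

**Lemma A.2.** *Let $f:\mathbb I^k\to\mathbb I$ belong to a uniform class, and let $0<\varepsilon\le1/2$. There is a rational function $\Phi$ of degree at most $\Lambda(1/\varepsilon)$ such that, outside a set of measure at most $\varepsilon$,*
$$|f-\Phi|\le\varepsilon,\qquad|\arctan\partial_if-\arctan\partial_i\Phi|\le\varepsilon\quad(1\le i\le k).$$

The function $f$ need not be continuous.

*Proof.* It suffices to treat small $\varepsilon$. Steps 1–4 prove the first inequality by induction on $k$, the case $k=0$ being trivial. In (P) the inductive claim is stronger: for $f$ of bounded format and degree $d$, the degree of $\Phi$ is $\mathrm{poly}(d,\log(1/\varepsilon))$.

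Write points as $(x,t)\in\mathbb I^{k-1}\times\mathbb I$, and let $r\ge2$ be an integer to be chosen.

*Step 1: breakpoints.* Take a cylindrical decomposition compatible with $\mathbb I^k$ and with the sign of $\partial_t^{r+1}f$ on the open set where $f$ is $C^{r+1}$. Over each base cell, list the sections in $\mathbb I$ in increasing order, repeating the last one if necessary. This gives definable functions
$$-1=t_0(x)\le t_1(x)\le\dots\le t_K(x)=1.$$
For almost every $x$, the function $\partial_t^rf(x,\cdot)$ is continuous and monotone between consecutive breakpoints.

In (O), for fixed $r$, the number $K$ is bounded and the $t_i$ form a uniform class. In (P), the graph of each $t_i$ is a union of cells. It therefore has bounded format, and both its degree and $K$ are $\mathrm{poly}(d,r)$.

If $t$ is at distance $a>0$ from the nearest breakpoint, then
$$|\partial_t^rf(x,t)|\le(2r/a)^r.\tag{1}$$
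Indeed, by monotonicity, $|\partial_t^rf|\ge|\partial_t^rf(x,t)|$ on an interval of length $a$ on one side of $t$. An $r$-th finite difference on that interval, with step $s<a/r$, has absolute value at most $2^r$. It also equals $s^r$ times a value of $\partial_t^rf$ there. Letting $s\to a/r$ gives (1).

*Step 2: interpolation.* Put $\kappa=\varepsilon^{1/r}/6$. Divide $[\varepsilon,1-\varepsilon]$ into $O(\kappa^{-1}\log(1/\varepsilon))$ intervals, each of length at most $\kappa$ times its distance from $\{0,1\}$. Transport them by the affine maps $[0,1]\to[t_{i-1}(x),t_i(x)]$. We obtain
$$M=O\big(K\kappa^{-1}\log(1/\varepsilon)\big)$$
possibly degenerate intervals $[\alpha_\nu(x),\beta_\nu(x)]$. They have disjoint interiors and cover $\mathbb I$ up to measure $4\varepsilon$.

Let $P_0,\dots,P_{r-1}$ be the Lagrange basis for the nodes $i/(r-1)$. The coefficients of each $P_i$ have absolute sum at most $(4e)^{r-1}\le A:=11^r$. Put
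$$u_\nu=\frac{t-\alpha_\nu}{\beta_\nu-\alpha_\nu},\qquad v_{\nu i}(x)=f\Big(x,\ \alpha_\nu+\frac i{r-1}(\beta_\nu-\alpha_\nu)\Big).$$
For $\alpha_\nu<t<\beta_\nu$, the interpolation remainder and (1) give
$$\Big|f(x,t)-\sum_iv_{\nu i}(x)P_i(u_\nu)\Big|\le\frac{(2r\kappa)^r}{r!}\le(2e\kappa)^r\le\varepsilon.\tag{2}$$

*Step 3: gluing.* Put $\tau=\varepsilon/(Mr)$ and $\zeta=\tau^2/(rA)$. By induction, choose rational functions $\hat\alpha_\nu,\hat\beta_\nu,\hat v_{\nu i}$ of $x$ that are within $\zeta$ of $\alpha_\nu,\beta_\nu,v_{\nu i}$, each outside a set of measure $\zeta$. By starting with accuracy $\zeta/2$ and adding a small constant, we can ensure that $\hat\beta_\nu\not\equiv\hat\alpha_\nu$. With $\hat P_i$ from Lemma A.1, define
$$\hat u_\nu=\frac{t-\hat\alpha_\nu}{\hat\beta_\nu-\hat\alpha_\nu},\qquad\Phi=\sum_{\nu,i}\hat v_{\nu i}\,\hat P_i(\hat u_\nu).$$

Discard the exceptional values of $x$, the zeros of the denominators, the uncovered values of $t$, and all $t$ within $6\tau$ of some $\alpha_\nu$ or $\beta_\nu$. The discarded set has measure $O(\varepsilon)$.

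At a remaining point, $t$ is at distance at least $5\tau$ from $\hat\alpha_\nu$ and $\hat\beta_\nu$, and $|\hat\beta_\nu-\hat\alpha_\nu|\le3$. Hence $\operatorname{dist}(\hat u_\nu,\{0,1\})\ge\tau$. Moreover, $\hat u_\nu\in(0,1)$ if and only if $\alpha_\nu<t<\beta_\nu$, and in that case
$$|\hat u_\nu-u_\nu|=\frac{|(1-u_\nu)(\alpha_\nu-\hat\alpha_\nu)+u_\nu(\beta_\nu-\hat\beta_\nu)|}{\hat\beta_\nu-\hat\alpha_\nu}\le\frac\zeta\tau .$$
So each term of $\Phi$ is within $2\tau+A\zeta+rA\zeta/\tau\le4\tau$ of its intended value. That value is $v_{\nu i}P_i(u_\nu)$ if $\alpha_\nu<t<\beta_\nu$, and $0$ otherwise. Summing and using (2) gives $|f-\Phi|\le5\varepsilon$. Rescaling $\varepsilon$ removes the constants.

*Step 4: the degree.* If $D\ge1$ bounds the degrees supplied by the induction, then
$$\deg\Phi=O\big(Mr\,(r+\log^2(A/\tau))\,D\big).$$

In (O), keep $r$ fixed. The functions $\alpha_\nu,\beta_\nu,v_{\nu i}$ lie in a uniform class that is independent of $\varepsilon$, because the subdivision points enter only as real parameters. Since $\zeta\ge c_r\varepsilon^4$, induction gives $\deg\Phi=O_r(\varepsilon^{-2/r})$. As $r$ is arbitrary, the least admissible degree is bounded by a slow function.

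In (P), take $r=\lceil\log(1/\varepsilon)\rceil+1$, so that $\kappa\ge1/(6e)$. The functions $\alpha_\nu,\beta_\nu,v_{\nu i}$ have bounded format. Their degrees, $M$ and $\log(1/\zeta)$ are all $\mathrm{poly}(d,\log(1/\varepsilon))$. This closes the induction.

*Step 5: derivatives.* Take $\Phi$ as above with accuracy $\varepsilon^5$. Its degree is at most $D=\Lambda(1/\varepsilon)$. Put $s=\varepsilon^3$, fix $i$, and write $\Delta g=(g(\cdot+se_i)-g)/s$.

Let $g$ be $f$ or $\Phi$. Almost every segment of $\mathbb I^k$ parallel to $e_i$ splits into $O(D)$ intervals on which $\partial_ig$ is continuous and monotone. Outside a set of measure $O(sD)$, the segment $[t,t+s]$ lies in one of them. Then $\Delta g(t)$ lies between $\partial_ig(t)$ and $\partial_ig(t+s)$. On each interval, monotonicity gives
$$\int|\arctan\partial_ig(t+s)-\arctan\partial_ig(t)|\,dt\le\pi s.$$
By Markov's inequality, $|\arctan\Delta g-\arctan\partial_ig|\le\varepsilon/3$ outside a set of measure $O(\varepsilon^2D)$.

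Also, $|\Delta f-\Delta\Phi|\le2\varepsilon^2$ outside a further set of measure $2\varepsilon^5$. Since $D=o(1/\varepsilon)$, the lemma follows. ∎

### A.3 An averaged Bézout theorem for sums

In this subsection $k\ge1$, and $Q\subset\mathbb R^k$ is any axis-parallel cube of side $\rho\le1/2$.

**Lemma A.3.** *Let $g_1,\dots,g_m:\mathbb I^k\to\mathbb I^k$ belong to a uniform class, and put $G=\sum_jg_j$. Let $V$ be the set of points near which all $g_j$ are $C^1$ and at which all entries of all $Dg_j$ lie in $\mathbb I$. Then*
$$\rho^{-k}\int_Q\#\big(V\cap G^{-1}(y)\big)\,dy\le m^k\Lambda(m/\rho).$$

*Proof.* Apply Lemma A.2 to the $km$ scalar components with $\varepsilon=(\rho/m)^{k+1}\le1/16$, and add the approximants. This gives a rational map $\Phi$ whose components have degree at most $m\Lambda(m/\rho)$.

On $V$, outside a set of measure $km\varepsilon$, we have $\|G-\Phi\|_\infty\le m\varepsilon\le\rho$. At the same points, the entries of $DG$ and $D\Phi$ differ by at most $3m\varepsilon$, because $\tan$ is $3$-Lipschitz within distance $1/16$ of $[-\pi/4,\pi/4]$. The entries of $DG$ are at most $m$ in absolute value on all of $V$. Thus $|\det DG|=O(m^k)$ on $V$, and $|\det DG-\det D\Phi|=O(m^k\varepsilon)$ off the exceptional set.

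Let $3Q$ be the concentric cube of side $3\rho$. The area formula gives
$$\int_Q\#\big(V\cap G^{-1}(y)\big)\,dy=\int_{V\cap G^{-1}(Q)}|\det DG|\le\int_{\Phi^{-1}(3Q)}|\det D\Phi|+O(m^{k+1}\varepsilon).$$
The error term is $O(\rho^k)$. By Bézout's theorem, $\Phi=y$ has at most $(m\Lambda(m/\rho))^k$ nondegenerate solutions. A second use of the area formula bounds the last integral by $(3\rho)^k(m\Lambda(m/\rho))^k$. ∎

A change of coordinates removes the hypothesis on the derivatives.

**Proposition A.4.** *Let $Y$ be a definable set of dimension at most $k$, and let $g_1,\dots,g_m:Y\to\mathbb I^k$ belong to a uniform class. Then $G=\sum_jg_j$ satisfies*
$$\rho^{-k}\int_Q\#G^{-1}(y)\,dy\le m^{2k}\Lambda(m/\rho).$$

*Proof.* Definable subsets of dimension less than $k$ have null image under $G$, so they can be ignored. After decomposing $Y$ into boundedly many cells, we may therefore assume that it is open in $\mathbb R^k$. By Sard's theorem, it suffices to count points near which all $g_j$ are $C^1$ and at which $\det DG\ne0$.

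Let $\phi_1,\dots,\phi_{km}$ be the scalar components of the $g_j$. For a set $J$ of $k$ indices, let $U_J$ be the open set on which $\phi_J=(\phi_i)_{i\in J}$ is a local $C^1$ diffeomorphism. The fibers of $\phi_J|_{U_J}$ are discrete and form a uniform class, so their sizes are bounded.

Let $\pi_{J,a}(x)$ be the $a$-th point, in lexicographic order, of the fiber over $x\in\mathbb I^k$, when this point exists. There are $O(m^k)$ such maps. Outside a subset of dimension less than $k$ of its domain, $\pi_{J,a}$ is locally a $C^1$ inverse of $\phi_J$. The maps $g_j\circ\pi_{J,a}$, extended by zero to $\mathbb I^k$, form a uniform class, since each is defined from at most $k+1$ of the original maps.

At a point $\theta$ to be counted, the differentials $d\phi_i$ span. Choose $J$ maximizing $|\det D\phi_J(\theta)|$. Then $\theta=\pi_{J,a}(x)$ for some $a$ and $x$, and we may assume that $\pi_{J,a}$ is a local inverse near $x$. By Cramer's rule, each partial derivative of $\phi_i\circ\pi_{J,a}$ at $x$ is either zero or has the form
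$$\pm\frac{\det D\phi_{J'}(\theta)}{\det D\phi_J(\theta)}\in\mathbb I.$$
So $x$ belongs to the set $V$ of Lemma A.3 for the maps $g_j\circ\pi_{J,a}$. Summing the bound of that lemma over all $(J,a)$ proves the claim. ∎

### A.4 Counting critical points

**Proposition A.5.** *Let $F,\psi_1,\dots,\psi_s$ be $C^3$ near $\mathbb B_R$, with $s\ge2$. Suppose that the $d\psi_j$ span at every point and that $dF=\sum_jw_j\,d\psi_j$, where the functions $\psi_j,w_j$ belong to a uniform class. Let $\xi$ be uniform in $[0,\rho]^s$, with $\rho\le1/2$, and put*
$$F_\xi=F+\sum_j\xi_j\psi_j .$$
*Then $F_\xi$ is almost surely Morse. For $W\ge1$, the expected number of its critical points at which $\max_j|w_j|\le W$ is at most $s^{3n}\Lambda(sW/\rho)$, independently of $R$.*

*Proof.* Let $X$ be the open ball or its boundary sphere, and put $k=\dim X$. At each point, $dF_\xi$ is a surjective affine function of $\xi$. By parametric transversality, for almost every $\xi$ the critical points of $F_\xi|_X$ are nondegenerate and $\nabla F_\xi$ has no zero on the sphere.

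If $k=0$, there are only two points to count. Assume $k\ge1$, and restrict all differentials to $X$. For a set $I$ of $k$ indices, let $Y_I\subset X$ be the set where $(d\psi_i)_{i\in I}$ is a basis. Let $u_j:Y_I\to\mathbb R^k$ give the coordinates of $d\psi_j$ in this basis. On $Y_I$, the critical point equation is
$$\sum_{j=1}^s\big(w_j+\xi_j\mathbf 1_{j\notin I}\big)u_j=-\xi_I.\tag{3}$$

Let $g_j$ be the $j$-th summand of (3) divided by $2W$ wherever this quotient lies in $\mathbb I^k$, and let $g_j=0$ elsewhere. These maps form a uniform class, with $W$ and $\xi_j$ as real parameters.

At each point of $X$, a choice of $I$ with maximal determinant makes all $u_j$ lie in $\mathbb I^k$. Every critical point to be counted therefore solves
$$\sum_jg_j=-\frac{\xi_I}{2W}$$
on $Y_I$ for some $I$. Condition on $(\xi_j)_{j\notin I}$. The left side is then fixed, and the right side is uniform in a cube of side $\rho/(2W)$. By Proposition A.4, the expected number of solutions is at most $s^{2k}\Lambda(sW/\rho)$. There are at most $s^k$ sets $I$ and two choices of $X$. ∎

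### A.5 Proof of Theorem 4.1 and Corollary 4.2

Put $F=\mathcal L/T$. Let $N_R(\delta)$ be the number of bars longer than $\delta$ of $\min(F,2)$ on $\mathbb B_R$. We first show that, uniformly in $R$,
$$N_R(\delta)\le m^{3n}\Lambda(m/\delta).\tag{4}$$

Let $\rho=\delta/12$. We need $C^3$ functions $\tilde\ell(\cdot,z)$, lying in a class that is uniform also in $T$ and $\rho$, with
$$\ell/T\le\tilde\ell\le\ell/T+2\rho .$$
In (P), take $\tilde\ell=\ell/T$. In (O), use the following result of [27]: a continuous definable function on an open set can be approximated by a definable $C^3$ function within any positive continuous definable tolerance. Apply it once, with tolerance $\rho$, to the function $(\theta,z,T,\rho)\mapsto\ell(\theta,z)/T+\rho$ on $\{T,\rho>0\}$.

Now use Proposition A.5 with
$$\psi_j=\frac{\tilde\ell(\cdot,z_j)}m,\ \ w_j=1\quad(j\le m),\qquad\psi_{m+i}=\frac{1+\theta_i/R}{2n},\ \ w_{m+i}=0\quad(i\le n),$$
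and with base function $\sum_{j\le m}\psi_j$. For some $\xi$, the perturbed function $G$ is Morse and has at most $m^{3n}\Lambda(m/\delta)$ critical points.

All $\psi_j$ are nonnegative on $\mathbb B_R$, so
$$F\le G\le(1+\rho)(F+2\rho)+\rho .$$
Hence $\|\min(F,2)-\min(G,2)\|_\infty\le6\rho=\delta/2$. The bars of $\min(G,2)$ come from the bars of $G$ that start below $2$, with at most one additional bar $[2,\infty)$. Facts (B2) and (B3) now give (4).

*Part 1.* Let $c\le1$. By (B1), the rank of
$$H_*(\{F\le c\}\cap\mathbb B_R)\to H_*(\{F\le c+\delta\}\cap\mathbb B_R)$$
is at most $N_R(\delta)$. Any finite set of cycles in $\{F\le c\}$ lies in $\mathbb B_R$ for large $R$. If the cycles are independent in $H_*(\{F\le c+\delta\})$, they are also independent in the homology of its intersection with $\mathbb B_R$. So the same bound holds on $\mathbb R^n$.

*Part 2.* Since $\Lambda(t)=O(\sqrt t)$, the bars of length at most $\delta$ have total length at most
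$$\sum_{i\ge0}2^{-i}\delta\,N_R(2^{-i-1}\delta)\le Cm^{3n+1}\sqrt\delta .$$
Choose $\delta=\big(\varepsilon/(Cm^{3n+1})\big)^2$. The union $E_R$ of these bars then has measure at most $\varepsilon$. For $c\in[0,1]\setminus E_R$, (B1) and (4) give
$$B(\{F\le c\}\cap\mathbb B_R)\le m^{3n}\Lambda(m/\varepsilon).$$
As in part 1,
$$B(\{F\le c\})\le\liminf_{R\to\infty}B(\{F\le c\}\cap\mathbb B_R).\tag{5}$$
A level at which the bound fails on $\mathbb R^n$ therefore lies in $E_R$ for all large integers $R$. By Fatou's lemma, such levels have measure at most $\varepsilon$. Rescaling by $T$ proves the theorem.

For the first claim of Corollary 4.2, apply part 2 with $\varepsilon=2^{-i}$ for every $i\ge1$. This gives
$$\frac1T\int_0^TB(S_c)^p\,dc\le\sum_{i\ge1}2^{1-i}\big(m^{3n}\Lambda(2^im)\big)^p.$$
We may assume $\eta<1/p$, and then $\Lambda(t)=O(t^\eta)$ gives the claim. For the second claim, take $\varepsilon=2^{-m}$. ∎

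### A.6 Proof of Theorem 4.3

We first show that the decision boundary can be moved in $n-1$ independent directions.

**Lemma A.6.** *Under the hypotheses of Theorem 4.3, there are a parameter $\theta^*$ with nonzero weights and a connected analytic hypersurface $Z\subset\mathbb R^{n_0}$ with the following properties. On $Z$ we have $p^L(\theta^*,\cdot)=0$ and $\nabla_xp^L(\theta^*,\cdot)\ne0$. If the derivative of $p^L$ at $\theta^*$ in a parameter direction $v$ vanishes on $Z$, then $v$ is a multiple of the direction that rescales $(W^L,b^L)$.*

*Proof.* Ax's theorem [8, Theorem 3] states the following. If analytic functions $y_1,\dots,y_N$ on a connected analytic manifold $X$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge N+\operatorname{rank}(dy).$$
Suppose that $X\subset\mathbb R^{n_0}$. Coordinates $x_i$ whose differentials are independent modulo the $dy_j$ are algebraically independent over $\mathbb R(y,e^y)$. Hence $\operatorname{trdeg}\mathbb R(x,y,e^y)\ge N+\dim X$.

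Apply this with $y=(2p^1,\dots,2p^l)$, where $l<L$. The field $\mathbb R(h^0,\dots,h^l)$ contains $x$, these pre-activations, and the functions $e^{2p}=(1+h)/(1-h)$. Thus
$$\operatorname{trdeg}\mathbb R(h^0,\dots,h^l)\big|_X\ge n_1+\dots+n_l+\dim X,\tag{6}$$
provided that no nontrivial rational combination of the components of $p^1,\dots,p^l$ is constant on $X$.

*Choice of $\theta^*$.* Take the weights algebraically independent over $\mathbb Q$, and the hidden biases zero. The output bias is chosen below.

The components of $h^0,\dots,h^{L-1}$ are algebraically independent on $\mathbb R^{n_0}$, by induction on the layer. Indeed, suppose this holds up to $h^{l-1}$. If $\sum_{i\le l}q^i\cdot p^i$ is constant for rational vectors $q^i$, then $(q^i)^{\mathsf T}W^i=0$ for each $i$, so all $q^i=0$. Now (6) gives independence up to $h^l$.

*Choice of $Z$.* Put $g=W^Lh^{L-1}$. For rational $q\ne0$, put $P_q=\sum_{l<L}q^l\cdot p^l$, which is nonconstant by the argument just given. We have
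$$dP_q\wedge dg=\sum_kW^L_k\big(1-(h_k^{L-1})^2\big)\,dP_q\wedge dp_k^{L-1}.$$
The coefficients of $dP_q\wedge dp^{L-1}_k$ are polynomials in $h^0,\dots,h^{L-2}$. If the sum vanished identically, algebraic independence would force all these forms to vanish. Then $x\mapsto p^{L-1}$ would have rank at most one everywhere. But its Jacobian at $0$ is $W^{L-1}\cdots W^1$, which has rank at least two.

There are only countably many $q$, so some point $x^*$ satisfies $dP_q\wedge dg\ne0$ for all of them. Put $b^L=-g(x^*)$, and let $Z$ be a small connected neighborhood of $x^*$ in $\{p^L=0\}$. No $P_q$ is constant on $Z$.

By (6), the prime ideal of polynomial relations among $h^0,\dots,h^{L-1}$ on $Z$ has height at most one. It contains the irreducible polynomial $W^Lh^{L-1}+b^L$, and is therefore generated by it.

*The kernel.* Denote differentiation in the direction $v$ by a dot. With $\dot p^0=0$,
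$$\dot p^l=\dot W^lh^{l-1}+\dot b^l+W^l\operatorname{diag}\big(1-(h^{l-1})^2\big)\,\dot p^{l-1}.\tag{7}$$
So $\dot p^l$ is a polynomial in $h^0,\dots,h^{l-1}$.

If $\dot p^L$ vanishes on $Z$, it is divisible by $W^Lh+b^L$, where $h=h^{L-1}$. Comparing the terms of degree two in $h$ gives
$$-\sum_kW_k^L\,\dot p_k^{L-1}h_k^2=\Big(\sum_kW_k^Lh_k\Big)\Big(\sum_kc_kh_k\Big),$$
where the $c_k$ are polynomials in the earlier layers. The mixed terms give $c_i/W^L_i+c_j/W^L_j=0$ for $i\ne j$. There are at least three indices, so all $c_k$ vanish. Hence $\dot p^{L-1}=0$ as a polynomial, and $(\dot W^L,\dot b^L)$ is proportional to $(W^L,b^L)$.

Finally, suppose that $\dot p^l=0$ as a polynomial. The coefficients of the squares $(h_k^{l-1})^2$ in (7) give $\dot p^{l-1}=0$, and then $\dot W^l=0$ and $\dot b^l=0$. Descending from $l=L-1$ to $l=1$ finishes the proof. ∎

*Proof of Theorem 4.3.* Freeze $W_1^L$ at its value in $\theta^*$, and let $\vartheta\in\mathbb R^{n-1}$ denote the other parameters. Then multiply the output weights and bias by $s>0$. The pairs $(\vartheta,s)$ are coordinates on an open half-space of $\mathbb R^n$, and $p^L=s\,g_\vartheta(x)$.

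By Lemma A.6, there are $x_1,\dots,x_{n-1}\in Z$ such that the differentials of the functions $\vartheta\mapsto g_\vartheta(x_i)$ at $\vartheta^*$ are independent. Put $e_i=\nabla_xg_{\vartheta^*}(x_i)$.

For $\vartheta$ near $\vartheta^*$ and $|t|\le t_0$, the function $t\mapsto g_\vartheta(x_i+te_i)$ has derivative in $[1/C,C]$ and a unique zero $\tau_i(\vartheta)$. By the inverse function theorem, $\tau=(\tau_1,\dots,\tau_{n-1})$ is a local coordinate system. Its range contains a neighborhood of a cube $[-t_1,t_1]^{n-1}$, where $0<t_1\le t_0$. None of these choices depends on $m$.

*The dataset.* Put $K=\lfloor m/(2n-2)\rfloor$ and $\Delta=t_1/(K+1)$. For $1\le i\le n-1$ and $1\le k\le K$, include the pair of samples
$$\big(x_i+(k\Delta+K^{-3})e_i,\ +1\big),\qquad\big(x_i+(k\Delta-K^{-3})e_i,\ -1\big).$$
Complete the dataset with fewer than $2n-2$ copies of $(x_1-t_1e_1,-1)$.

*The basins.* For $\mathbf k\in\{1,\dots,K\}^{n-1}$, put
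$$\Omega_{\mathbf k}=\{\,|\tau_i-k_i\Delta|\le\Delta/3\text{ for all }i,\quad s\ge K^2\,\}.$$
These sets are disjoint and closed in $\mathbb R^n$. The following estimates are uniform on them as $K\to\infty$.

If $|\tau_i-k\Delta|\ge\Delta/3$, the two pre-activations of the pair $(i,k)$ have the same sign and magnitude $\Omega(K)$. That pair contributes $4+O(e^{-\Omega(K)})$ to $m\mathcal L$. The padding samples contribute $o(1)$. So on $\Omega_{\mathbf k}$,
$$m\mathcal L=E_0+o(1)+\sum_i\big(\text{contribution of the pair }(i,k_i)\big),\qquad E_0=4(n-1)(K-1).$$

At the point with $\tau=\Delta\mathbf k$ and $s=K^4$, both samples of each pair $(i,k_i)$ are classified correctly, with pre-activations of magnitude at least $K/C$. There $m\mathcal L=E_0+o(1)$.

On the boundary of $\Omega_{\mathbf k}$ there are two cases.

- If $|\tau_i-k_i\Delta|=\Delta/3$ for some $i$, the pair $(i,k_i)$ contributes $4-o(1)$.
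- If $s=K^2$, the outputs $u_\pm$ of a pair differ by at most $2C/K$. The pair then contributes
$$(1-u_+)^2+(1+u_-)^2\ge\tfrac12(2-u_++u_-)^2=2-o(1).$$

Hence, whenever $E_0+\frac12\le mc\le E_0+\frac32$, the set $S_c$ meets every $\Omega_{\mathbf k}$ and misses its boundary. This gives $K^{n-1}$ components. These levels lie in $[0,2]$, since $E_0+\frac32\le2m$.

Weight decay can only increase the loss on the boundaries. At the chosen interior points it adds $O(m\lambda K^8)$ to $m\mathcal L$, which is $o(1)$ for $\lambda\le m^{-10}$. ∎

### A.7 Proof of Proposition 4.4

We construct real polynomials $P_0,P_1,\dots$, starting from $P_0(t)=t$. Given $P_k$, choose $m=m_k>\deg P_k+1$ larger than all earlier choices. Let
$$\Delta_kg(\theta)=\sum_{j=0}^{m-1}c_j\,g(\theta+j/m)$$
be the finite difference of order $m-1$ with step $1/m$. It annihilates $P_k$, and it maps the space of polynomials onto itself. Choose a polynomial $Q_k$ such that $\Delta_kQ_k$ alternates strictly in sign at $2A_m$ points of $(0,1)$.

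Put $P_{k+1}=P_k+\epsilon_kQ_k$, with $\epsilon_k>0$ so small that:

- $|\epsilon_kQ_k|$ and $|\epsilon_kQ_k'|$ are at most $4^{-k-1}$ on the complex disc $|t|\le3$;
- $|\epsilon_k\Delta_iQ_k|\le4^{-k-1}|\epsilon_i\Delta_iQ_i|$ at the points chosen at each earlier step $i<k$.

The limit $\varphi$ is holomorphic for $|t|<3$ and increasing on $[0,2]$. Each $\Delta_k\varphi$ alternates in sign at its chosen points. Let $\sigma$ equal $\varphi$ on $[0,2]$, and extend it continuously by constants. It is definable in $\mathbb R_{\rm an}$, the structure generated by restricted analytic functions.

For $m=m_k$, take the samples $(j/m,Yc_j)$ and the level $c=Y^2\sum_jc_j^2/m$. Then
$$m(\mathcal L(\theta)-c)=\sum_j\sigma(\theta+j/m)^2-2Y\Delta_k\sigma(\theta).$$
For large $Y$, this alternates in sign at $2A_m$ points. Hence $b_0(S_c)\ge A_m$. ∎

### A.8 Proof of Theorem 4.5

Write $f_j=f_\theta(x_j)$, and let $\mathcal L_\xi$ be the risk with labels $y_j+\xi_j$. Put $w_j=y_j-f_j$ and $\psi_j=2w_j/m$. Then
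$$\mathcal L_\xi=\mathcal L_0+\sum_{j\le m}\xi_j\psi_j+\text{const},\qquad d\mathcal L_0=\sum_{j\le m}w_j\,d\psi_j .$$

Fix $R$. For $0<\kappa\le1/(nR)$, add the functions $\psi_{m+i}=\kappa\theta_i$, with $w_{m+i}=0$ and further independent uniform variables $\xi_{m+i}\in[0,\rho]$. Put
$$G_\kappa=\mathcal L_\xi+\kappa\sum_i\xi_{m+i}\theta_i .$$
At points of $\mathbb B_R$ where $G_\kappa\le T+1$, we have $\mathcal L_\xi\le T+2$, and hence $|w_j|\le1+\sqrt{m(T+2)}$.

Let $Z_{R,\kappa}$ be the number of critical points of $G_\kappa$ with value at most $T+1$. By Proposition A.5, $G_\kappa$ is almost surely Morse and
$$\mathbb E\,Z_{R,\kappa}\le m^{3n}\Lambda(mT/\rho).$$
This bound is independent of $R$ and $\kappa$, since both enter only as real parameters.

For fixed $\xi$, the barcode of $\mathcal L_\xi$ on $\mathbb B_R$ is finite, and $G_\kappa\to\mathcal L_\xi$ uniformly there. Along a fixed sequence $\kappa\to0$, facts (B1)–(B3) give, almost surely,
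$$\sup_{c\le T}B(S_c\cap\mathbb B_R)\le\liminf_{\kappa\to0}Z_{R,\kappa}.$$
Apply Fatou's lemma in $\kappa$. Then apply (5) and Fatou's lemma along the integers $R$. ∎

### A.9 Proof of Theorem 4.6

Put $F=(\mathcal L+\lambda\|\theta\|^2)/A$ and $R=2A$. Then $F\ge4$ for $\|\theta\|\ge R$, so all the relevant sublevel sets lie in $\mathbb B_R$.

Suppose that $G$ is definable, Morse, and within $\delta/2$ of $F$ on $\mathbb B_R$. Its boundary values exceed $2$. As in Section A.5, $N_R(\delta)$ is then at most one plus the number of interior critical points of $G$.

*Part 1.* Let $\ell_j$ be the regularized loss of the $j$-th sample. The activation and its first two derivatives are bounded. By the chain rule, the first and second partial derivatives of $\ell_j$ on $[-R,R]^n$ are bounded by some $H=A^{O(1)}$.

Take $G=F+\xi\cdot\theta$, where $\xi$ is uniform in $[0,\rho]^n$ and $\rho=\delta/(2nR)$. This function is within $\delta/2$ of $F$, and it is almost surely Morse by transversality. Its interior critical points $\theta=Rx$ solve
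$$\sum_jg_j(x)=-\frac{\xi}{HR},\qquad g_j(x)=\frac{\nabla\ell_j(Rx)}{mAHR}.$$
The maps $g_j:\mathbb I^n\to\mathbb I^n$ form a uniform class in setting (P), and all their partial derivatives lie in $\mathbb I$. So Lemma A.3 applies directly, and gives
$$N_R(\delta)\le m^n\Lambda(mA/\delta).$$

*Part 2.* The per-sample loss is jointly analytic in $(\theta,z,\lambda)$, and these variables range over a compact set determined by $A$. Hence $F$ extends holomorphically to a complex neighborhood of $[-R,R]^n$ and is bounded there. Both the neighborhood and the bound are independent of the dataset.

Truncating the Chebyshev expansion of $F$ gives a polynomial of degree $O_A(\log(1/\delta))$ within $\delta/4$ of $F$. A small generic linear term makes it Morse. Bézout's theorem then gives
$$N_R(\delta)=O_A\big(\log^n(1/\delta)\big).$$

In both parts, discard the union of the short bars as in Section A.5, with $\varepsilon/A$ in place of $\varepsilon$. This gives the stated bounds. ∎
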